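# Sharp Thresholds for Support Recovery in Sparse PCA on Every Observation Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the support of a sparse principal component can be recovered from noisy entries observed on an arbitrary fixed graph. The model is a rank-one Bernoulli spike in Gaussian noise, with polynomially small density and signal strength per entry. For every observation graph we find two thresholds, both with sharp constants. Exact recovery is statistically possible precisely when a degree condition and a Hall-type condition hold. Efficient recovery is governed by the least fixed point of a recursion on the graph. We give a polynomial-time algorithm that attains this fixed point at every vertex, and we prove that polynomials of polynomially large degree cannot improve on it. It follows that all regular graphs of a given degree have the same thresholds, connected or not, and that a vanishing fraction of extra entries can remove a polynomially wide statistical-computational gap. As by-products, we obtain a non-asymptotic low-degree bound and a state evolution that holds for polynomially many steps on any graph.

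## 1 Introduction

Sparse principal component analysis (PCA) seeks a leading eigenvector with few non-zero entries. Often the main object of interest is its support $J$, and often the data matrix is incomplete in a way that is far from random. The observed positions then form a fixed graph $\mathcal G$. We would like to know which graphs allow $J$ to be recovered, and which allow it to be recovered quickly.

Lee, Song and Honorio (2023) initiated this study. They gave a sufficient condition for a semidefinite program to succeed, in terms of the algebraic connectivity and irregularity of the sub-graph induced on $J$. They point out that the condition cannot be checked, since $J$ is unknown. Their work also leaves open which properties of $\mathcal G$ are necessary.

Sharp answers are known for the complete graph. Butucea et al. (2015) and Hajek et al. (2017) found the statistical threshold for a flat spike. Hajek et al. (2018) found the threshold of message passing, and Sohn and Wein (2025) matched it with a lower bound for low-degree polynomials. For priors that do not depend on the dimension, Montanari and Wein (2025), Li (2026) and Fu et al. (2026) showed that low-degree polynomials cannot beat approximate message passing (AMP).

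Less is known for other graphs. Behne and Reeves (2022) and Pak et al. (2023) treat fixed priors and patterns with finitely many blocks. De and Kunisky (2025) prove detection lower bounds for general variance profiles and fixed symmetric priors. Mardia et al. (2024) find the exponent of the smallest mask on which low-degree tests detect a planted clique. These results do not give the support recovery threshold of a given graph.

Our main contribution is to find the computational threshold (Theorem 1) and the statistical threshold (Theorem 2) of every observation graph, up to a factor $1+o(1)$. Computational hardness is meant in the low-degree sense of Schramm and Wein (2022). We assume nothing about degrees, expansion or block structure, and neither criterion involves $J$. In exchange, our signal model is narrower than that of Lee et al., who allow a general matrix with a spectral gap and a fixed support.

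The main difficulty is algorithmic. On a general graph, information may have to travel through polynomially many steps, and each entry must be reused many times. Sample splitting would lose the sharp constant, and the usual analysis of AMP covers too few steps. We introduce a form of message passing whose errors do not accumulate.

**Paper Organization.** Section 2 states the problem. Section 3 defines the graph properties and the algorithm. Section 4 contains the theorems, and Section 5 applies them to two families of graphs. The theorems are proved in the appendices.

**Notation.** The graph $\mathcal G$ has vertex set $[d]=\{1,\dots,d\}$. Vertex $i$ has neighborhood $\partial i$ and degree $\Delta_i$. For $U\subseteq[d]$, $e(U)$ is the number of edges with at least one endpoint in $U$. We write $\ell=\log d$ and $\sigma(z)=1/(1+e^{-z})$. Constants and $o(1)$ terms may depend on the fixed parameters $a,\varepsilon$ below, but never on $\mathcal G$.

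## 2 Problem Definition

**Sparse Principal Component.** Let $x_1,\dots,x_d$ be independent Bernoulli$(\rho)$ variables, and let $J=\{i:x_i=1\}$. The signal matrix at *strength* $\lambda$ is $\sqrt\lambda\,\boldsymbol x\boldsymbol x^\top$. Put $s=\rho d$ and $L=\log\frac{1-\rho}{\rho}$.

**Incomplete and Noisy Observation.** Let $\mathcal G$ be any fixed graph without loops. For each edge $\{i,j\}$ we observe
$$M_{ij}=\sqrt\lambda\,x_ix_j+N_{ij},$$
where the $N_{ij}$ are independent standard Gaussians. Except in Theorem 3, we fix $a>0$ and assume
$$d^{-1}\le\rho\le d^{-a},\qquad 0<\lambda\le d^{-a}.\tag{1}$$

**Goal.** Given $\boldsymbol M$, $\mathcal G$, $\rho$ and the strength, we want to output $J$ with probability tending to one. Running time counts arithmetic operations, Gaussian samples and evaluations of explicit scalar functions.

## 3 Methods

**Graph Properties.** Consider the scalar observation $y=hx+\sqrt h\,g$, with $x\sim\text{Bernoulli}(\rho)$ and $g\sim N(0,1)$. The posterior mean of $x$ is $m=\sigma(y-h/2-L)$. Define
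$$\Gamma(h)=\mathbb E\,m^2=\mathbb E\,xm,\qquad \operatorname{mmse}(h)=\rho-\Gamma(h).$$
The function $\Gamma$ increases from $\Gamma(0)=\rho^2$ to $\Gamma(\infty)=\rho$.

**Definition 1 (Computational Risk).** Let $\boldsymbol h=\boldsymbol h(\lambda)$ be the least non-negative solution of
$$h_i=\lambda\sum_{k\in\partial i}\Gamma(h_k),\qquad i\in[d],\tag{2}$$
obtained by iterating from zero. Set $R_{\rm comp}(\lambda)=\sum_i\operatorname{mmse}(h_i)$.

**Definition 2 (Statistical Risk).** Set
$$R_{\rm stat}(\lambda)=\sum_i\operatorname{mmse}(\lambda\rho\Delta_i)+\rho\max_{U\subseteq[d]}\Big\{|U|-\frac{\lambda\rho\,e(U)}{2L}\Big\}.$$

The first term of $R_{\rm stat}$ measures the errors made when each coordinate is estimated with all the others known. The second measures how far we are from being able to give every vertex $2L/(\lambda\rho)$ edges of its own.

**Deflated Message Passing.** Suppose the data have strength $(1+\varepsilon)\lambda$. Fix an integer $K\ge4$ such that $\theta=1-1/K$ satisfies $\theta^{-4}<1+\varepsilon$. Put
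$$\lambda_0=\theta^{-4}\lambda,\qquad \nu=\theta\lambda_0,\qquad \lambda_1=\theta\nu,\qquad T=\lceil(\log\ell)^2\rceil .$$
The algorithm first computes a plan without looking at $\boldsymbol M$, and then runs it.

*The plan.* A query $p$ has a vertex, a type in $\{0,\dots,T\}$ and a weight $w_p$. Every vertex starts open and may later be closed. At any time, let $w_k^t$ be the total weight of the type-$t$ queries made so far at $k$. Define
$$z_k=\sum_t w_k^t,\qquad u_k^0=0,\qquad u_k^t=\sum_{t'=0}^t\min(w_k^{t'},T)\quad(t\ge1),$$
$$Q_k^0=\rho^2,\qquad Q_k^1=\rho\,\mathbf 1\{k\text{ closed}\},\qquad Q_k^t=\rho^2\big(e^{u_k^{t-1}}-e^{u_k^{t-2}}\big)\quad(t\ge2).$$
These quantities are non-decreasing in time.

Queries are made in rounds. The *pending weight* of type $t$ at $j$ is the change in $\lambda_1\sum_{k\in\partial j}Q_k^t$ since the last round of $j$. Here and below, if $j$ has had no round, the change means the whole current value. Repeat the first applicable rule until none applies.

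1. *Reveal.* If $j$ is open and $W_j:=\lambda_1\sum_{k\in\partial j}\Gamma(z_k)\ge\ell^2$, close $j$ and reset $z_j=\infty$.
2. *Close.* If $j$ is open and $z_j\ge2\theta^{-1/2}L$, close $j$.
3. *Round.* If $j$ is open and has a pending weight of at least $1/\ell$, hold a round at $j$. For each type whose pending weight is at least $\ell^{-4}$, make one query of that type and weight.

Since $2\theta^{-1/2}L<3\ell$, each vertex has at most $3\ell^2+1$ rounds.

*The run.* Rotate each $M_{ij}$ together with an independent standard Gaussian. This gives two copies of the data with independent noise: a main copy of strength $\lambda_0$, and a spare copy of strength $(1+\varepsilon)\lambda-\lambda_0$. Assign the vertices independently and uniformly to $K$ classes. We make one run for each class, always starting from the original copies. In that run, $\chi_k=0$ for vertices of the class and $\chi_k=1$ otherwise. Vertices with $\chi_k=0$ skip their steps.

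Each query returns an answer $y_p$, described below. Let $\bar w_p$ be the increase of $\min(w_k^t,T)$ caused by $p$. With a fresh $g_p'\sim N(0,1)$, form the weakened answer
$$\bar y_p=(\bar w_p/w_p)\,y_p+(\bar w_p-\bar w_p^2/w_p)^{1/2}g'_p .$$
From its answers so far, vertex $k$ computes $m_k=\sigma(\sum_py_p-z_k/2-L)$ and
$$\Lambda_k^0=1,\qquad \Lambda_k^t=\exp\Big(\sum_{p\text{ of type}\le t}\bar y_p-u_k^t/2\Big)\quad(t\ge1).$$
Its messages are
$$f_k^0=\rho,\qquad f_k^1=m_k\mathbf 1\{k\text{ closed}\},\qquad f_k^t=\rho(\Lambda_k^{t-1}-\Lambda_k^{t-2})\quad(t\ge2).$$

A query $p$ of type $t$ at $j$ is answered as follows.

- For $k\in\partial j$, let $v^p_k$ be $\chi_k$ times the change in $f_k^t$ since the last round of $j$. If $\theta\nu\|\boldsymbol v^p\|_2^2>w_p$, reset $\boldsymbol v^p=0$.
- Form the edge-indexed vector with entries $\theta\sqrt{\lambda_0}\,v_k^p$ on the edges $\{j,k\}$ and zero elsewhere. Append one coordinate that makes its squared length $w_p$. Append a fresh standard Gaussian to the main copy.
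- Let $y_p$ be the inner product of these two vectors.
- *Deflate:* replace the component of the main copy in the queried direction by a fresh standard Gaussian, and drop the appended coordinate.

Decisions use the statistic
$$\Psi_j=\sum_{k\in\partial j}\chi_km_kM_{jk}\Big/\Big(\sum_{k\in\partial j}\chi_km_k^2\Big)^{1/2}.$$
When rule 1 is applied to $j$, set $m_j=\mathbf 1\{\Psi_j\ge\ell^{3/4}\}$, computed on the spare copy. At the end of the run, for each $j$ with $\chi_j=0$, compute $\Psi_j$ on the main copy and output
$$\hat x_j=\mathbf 1\{W_j\ge1\text{ and }\sqrt{W_j}\,\Psi_j\ge W_j/2+L\}.$$

## 4 Main Results

**Theorem 1 (Computational Threshold).** *Assume (1), fix $\varepsilon\in(0,1)$, and let $d$ be large in terms of $a$ and $\varepsilon$. For every graph $\mathcal G$ and every vertex $i$, the following hold with $\boldsymbol h=\boldsymbol h(\lambda)$.*

*(a) At strength $(1+\varepsilon)\lambda$, the algorithm of Section 3 runs in polynomial time and*
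$$\mathbb P(\hat x_i\ne x_i)\le2\operatorname{mmse}(h_i)+d^{-2}.$$

*(b) At strength $(1-\varepsilon)\lambda$, every polynomial $f$ of degree at most $\varepsilon/\sqrt{8\lambda}$ satisfies*
$$\mathbb E(f(\boldsymbol M)-x_i)^2\ge(1-2\rho)\operatorname{mmse}(h_i).$$

Thus $R_{\rm comp}(\lambda)\to0$ gives efficient exact recovery just above $\lambda$. Otherwise, just below $\lambda$, no estimator of degree $\varepsilon d^{a/2}/3$ has $\mathbb E\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2\to0$.

**Theorem 2 (Statistical Threshold).** *Assume (1), fix $\varepsilon\in(0,1)$, and take any sequence of graphs.*

*(a) If $R_{\rm stat}(\lambda)\to0$, then at strength $(1+\varepsilon)\lambda$ some estimator equals $J$ with probability tending to one.*

*(b) If $R_{\rm stat}(\lambda)\not\to0$, then at strength $(1-\varepsilon)\lambda$ no estimator does.*

To interpret these results, note that $\Gamma(h)\approx\rho^2e^h$ for bounded $h$, while $\Gamma(h)\approx\rho$ beyond $2L$. A vertex is therefore essentially known once about $r=2L/(\lambda\rho)$ of its neighbors are known. Theorem 2 asks that the edges can be shared out so that each vertex receives $r$ of them, and this sharing may be circular. Theorem 1 asks that knowledge can be built up from nothing.

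**Proof Technique.** Deflation gives every query exactly fresh noise. It is an algorithmic form of the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011). Its cost is a distortion of the signal, which we control in two ways.

- Outside $J$, messages are increments of likelihood ratios, so the distortions cancel as a martingale. Martingale increments also drive the incremental AMP of Montanari (2019).
- Inside $J$, the main error in a query comes from queries of lower type. It is therefore amplified at most $T$ times, however long the run.

A convexity argument shows that $T$ types suffice to reach the fixed point. Withholding a class for the last step follows Hajek et al. (2017). For Theorem 2 we orient the edges by Hall's theorem, and we count competing supports through small fingerprints, in the spirit of the container method of Kleitman and Winston (1982).

### 4.1 By-products

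Theorem 1(b) follows from an inequality that holds for all parameter values.

**Theorem 3.** *Let $\mathcal G$, $\rho\in(0,1)$, the strength $\lambda>0$ and the integer $D\ge1$ be arbitrary. Suppose $\boldsymbol h\in(0,\infty]^d$ satisfies*
$$h_k\ge\lambda\sum_{l\in\partial k}\Gamma(h_l)+2\lambda D^2\qquad\text{for all }k.$$
*Then $\mathbb E(f(\boldsymbol M)-x_i)^2\ge\operatorname{mmse}(h_i)$ for every $i$ and every polynomial $f$ of degree at most $D$. The coefficients of $f$ may depend arbitrarily on $(x_k:h_k=\infty)$.*

The proof uses the duality of Sohn and Wein (2025), with a certificate generated by a graph exploration. Fu et al. (2026) construct a certificate of this kind for the complete graph and a fixed prior, and there they reach higher degree. What is new in Theorem 3 is that it holds on every graph, uniformly in $\rho$, with no additive error in the conclusion. Exact recovery needs this precision. By its last sentence, Theorem 1(b) remains true for the other coordinates when all $x_k$ with $h_k\ge2(1+\varepsilon)L$ are given to the polynomial.

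The second by-product is a state evolution that is uniform over all vertices and all steps of the plan.

**Theorem 4.** *In the setting of Theorem 1(a), there is a constant $c'>0$ with the following property. In each run there are independent standard Gaussians $g_p$, independent of $\boldsymbol x$, such that with probability at least $1-d^{-7}$ every answer at every vertex $j$ satisfies $|y_p-w_px_j-\sqrt{w_p}\,g_p|\le d^{-c'}$.*

## 5 Examples

Call $\lambda_*$ the threshold of a risk $R$ if $R((1+\varepsilon)\lambda_*)\to0$ and $R((1-\varepsilon)\lambda_*)\to\infty$ for every fixed $\varepsilon\in(0,1)$. The scalar estimates used here are in Lemma 6.

**Corollary 1 (Regular Graphs).** *On every $\Delta$-regular graph the thresholds of $R_{\rm stat}$ and $R_{\rm comp}$ are*
$$\lambda_{\rm stat}=\frac{\max\{4L,\;2(\sqrt{\log d}+\sqrt{\log s})^2\}}{\rho\Delta},\qquad \lambda_{\rm comp}=\frac1{e\rho^2\Delta},$$
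*whenever the respective value satisfies (1).*

*Proof.* We have $e(U)\ge\Delta|U|/2$, with equality for $U=[d]$. This gives the term $4L$. The other term solves $I(h)=\log d$ in Lemma 6(iv), up to a factor $1+o(1)$.

The least solution of (2) is a constant $h=\lambda\Delta\Gamma(h)$. If $\lambda\le\lambda_{\rm comp}$, then $\lambda\Delta\Gamma(1)\le1$, so $h\le1$. If $\lambda=(1+\varepsilon)\lambda_{\rm comp}$, Lemma 6(ii) excludes a solution in $[0,2L/3]$. Then $h\ge\lambda\Delta\Gamma(2L/3)=\Omega(\rho^{-2/3})$. ∎

So expanders, bands and disjoint unions of cliques behave alike, and algebraic connectivity plays no role. Irregularity can help a great deal.

**Corollary 2 (Removing the Gap).** *Let $\Delta$ be even, with $d^a\rho^{-2}\le\Delta=o(s)$. Let $\mathcal G$ join the vertices at cyclic distance at most $\Delta/2$. Give each of $1,\dots,\Delta/2$ any $\lceil\Delta/\rho\rceil$ further neighbors. This adds a fraction $o(1)$ of edges, and both risks of the new graph have threshold $\lambda_{\rm stat}$.*

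*Proof.* Let $\lambda=(1+\varepsilon)\lambda_{\rm stat}$. The first $\Delta/2$ vertices have $h_i\ge\lambda\rho\Delta\ge4L$. If the $\Delta/2$ predecessors $k$ of $i$ have $h_k\ge(2+\varepsilon)L$, then $h_i\ge(1-o(1))\lambda\rho\Delta/2\ge(2+\varepsilon)L$. By induction this holds for all $i$. Hence $h_i\ge(1-o(1))\lambda\rho\Delta$ for all $i$, and $R_{\rm comp}\to0$. Adding edges cannot increase $R_{\rm stat}$, so $R_{\rm stat}\to0$ too.

The edge count and all but $o(d)$ degrees change by a factor $1+o(1)$. So $R_{\rm stat}((1-\varepsilon)\lambda_{\rm stat})\to\infty$, as in Corollary 1.

It remains to treat $R_{\rm comp}$ at $\lambda=(1-\varepsilon)\lambda_{\rm stat}$. If the second term attains the maximum in $\lambda_{\rm stat}$, use $h_i\le\lambda\rho\Delta_i$. Otherwise, iterate (2) from zero one vertex at a time, and let $U$ be the set of vertices whose value ever exceeds $(2-\varepsilon)L$. Below this level $\Gamma=o(\rho)$. So each member of $U$ of degree $(1+o(1))\Delta$ has at least $(1+\varepsilon/3)\Delta/2$ neighbors that entered $U$ before it. Counting edges shows that a constant fraction of vertices lie outside $U$, and so $R_{\rm comp}=\Omega(s)$. ∎

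The extra entries lower the computational threshold by a factor of order $1/(\rho\log d)$. This is a counterpart, for exact recovery of a sublinear support, of spatial coupling for fixed priors (Barbier et al., 2018).

## 6 Concluding Remarks

We found the statistical and computational thresholds of support recovery for every deterministic pattern of missing entries. The first depends on degrees and on how edges can be shared among vertices. The second depends on whether the recursion (2) spreads through the graph.

The computational lower bound concerns low-degree polynomials. It is evidence of hardness for general algorithms, and does not prove it. We also assumed a flat non-negative spike with random support. Spikes with balanced signs, for which the recursion cannot start from zero, are not covered.

## References

- Barbier, Dia, Macris, Krzakala, Zdeborová (2018). Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537.
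- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Behne, Reeves (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. arXiv:2106.11950.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Butucea, Ingster, Suslina (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM Probab. Stat.*
- De, Kunisky (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
- Fu, Jones, Sohn, Wein (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
- Guo, Wu, Shamai, Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*.
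- Hajek, Wu, Xu (2017). Information limits for recovering a hidden community. arXiv:1509.07859.
- Hajek, Wu, Xu (2018). Submatrix localization via message passing. arXiv:1510.09219.
- Kleitman, Winston (1982). On the number of graphs without 4-cycles. *Discrete Math.*
- Lee, Song, Honorio (2023). Support recovery in sparse PCA with non-random missing data. arXiv:2302.01535.
- Li (2026). Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
- Mardia, Verchand, Wein (2024). Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.
- Montanari (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*.
- Montanari, Wein (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*.
- Pak, Ko, Krzakala (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665.
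- Schramm, Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Sohn, Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

## Appendix A: Proof of Theorems 1 and 4

Fix one run. Until Step 5 we analyze the version in which rule 1 sets $m_j=x_j$. This version never reads the spare copy. When a vertex $j$ is under discussion, sums over $k$ run over $\partial j$.

### Step 1: Every Query Sees Fresh Noise

**Lemma 1.** *There are independent standard Gaussians $g_p$, independent of $\boldsymbol x$, $\boldsymbol\chi$ and the $g'_p$, with the following property. Let $\mathcal F_p$ be generated by $\boldsymbol x$, $\boldsymbol\chi$ and $(g_{p'},g'_{p'})_{p'<p}$. Just before query $p$, the main copy is $\sqrt{\lambda_0}\boldsymbol X+\boldsymbol Z$, where $\boldsymbol Z$ is standard Gaussian and independent of $\mathcal F_p$, and*
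$$X_{jk}=x_jx_k-\theta\sum_{p'<p\text{ at }j}c_{p'}v_k^{p'}-\theta\sum_{p'<p\text{ at }k}c_{p'}v_j^{p'}.$$
*For $p$ at $j$, the coefficient $c_p=\frac{\nu}{w_p}\sum_kX_{jk}v_k^p$ is $\mathcal F_p$-measurable, and $y_p=w_pc_p+\sqrt{w_p}\,g_p$.*

*Proof.* Use induction on $p$. The unit query direction $\boldsymbol n$ is $\mathcal F_p$-measurable. Include the appended coordinate in $\boldsymbol Z$ and set $g_p=\langle\boldsymbol n,\boldsymbol Z\rangle$. Given $\mathcal F_p$, this is standard Gaussian and independent of $\boldsymbol Z-g_p\boldsymbol n$. Adding a fresh Gaussian multiple of $\boldsymbol n$ to the latter gives a standard Gaussian vector independent of $(\mathcal F_p,g_p)$. Deflation also removes the $\boldsymbol n$-component of the signal, which subtracts $\theta c_pv_k^p$ from $X_{jk}$. For skipped queries, draw $g_p,g_p'$ independently and put $c_p=0$. ∎

For a query $p$ at $j$, write $b_k=\sum_{p'<p\text{ at }k}c_{p'}v_j^{p'}$. Lemma 1 gives
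$$w_pc_p=x_j\,\nu\sum_kx_kv_k^p\;-\;\theta\sum_{p'<p\text{ at }j}c_{p'}\,\nu\langle\boldsymbol v^{p'},\boldsymbol v^p\rangle\;-\;\theta\nu\sum_kb_kv_k^p.\tag{3}$$
We will show that $c_p\approx x_j$.

### Step 2: An Ideal Process

Define starred quantities by replacing every answer at a vertex $k$ by $y_p^*=w_px_k+\sqrt{w_p}\,g_p$. In the type-1 message we also replace $m_k$ by $x_k$, and starred directions are never reset. The plan is deterministic, so the starred quantities of different vertices are independent.

Let $H=\exp(\ell^{2/3})$, and write $\alpha\lesssim\beta$ for $\alpha\le H^{o(1)}\beta$. Powers of $\ell$ and $\exp(O(T^2\sqrt\ell))$ are $\lesssim1$, and $H^{T+1}=d^{o(1)}$.

Consider a query $p$ at $j$, and let $C$ be the set of closed neighbors of $j$. By Lemma 6(iv), closed vertices have $\operatorname{mmse}(z_k)\le\rho^{1+c_0}$ for a constant $c_0\in(0,1)$. Since rule 1 does not apply to $j$,
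$$\nu\rho^2\Delta_j\lesssim1,\qquad \nu\rho|C|\lesssim1,\qquad \ell^{-4}\le w_p\lesssim1.\tag{4}$$
Fix $\eta=d^{-c}$ with $c>0$ so small that $\eta\ge\max(2\nu^{1/3},\rho^{c_0/2})$.

**Lemma 2.** *With probability at least $1-d^{-8}$, all $\Lambda_k^{t*}\lesssim1$ at all times, and all queries $p\ne p'$ at a common vertex $j$ satisfy*
$$\Big|\nu\sum_kx_kv_k^{p*}-w_p\Big|\le\eta,\qquad \big|\nu\|\boldsymbol v^{p*}\|_2^2-w_p\big|\le\eta,\qquad \nu|\langle\boldsymbol v^{p*},\boldsymbol v^{p'*}\rangle|\le\eta,$$
$$\nu\rho|J\cap\partial j|\lesssim1,\qquad \nu|J\cap C|\lesssim1,\qquad \nu\sum_{k\in C}|m_k^*-x_k|\le\eta.$$

*Proof.* Given $x_k$, the variable $\log\Lambda_k^{t*}$ is Gaussian with variance $u_k^t\le T(T+1)$ and mean $\pm u_k^t/2$. This gives the first claim. It also shows that every fixed moment of $\Lambda_k^{t*}$ is $\lesssim1$.

Next we compute the means. Given $x_k=1$, we have $\mathbb E\Lambda_k^{t*}=e^{u_k^t}$. So $\mathbb E\,x_kf_k^{t*}=Q_k^t$ for every type. Since $\nu\,\mathbb E\chi_k=\lambda_1$, the first sum has mean $w_p$.

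Given $x_k=0$, for any times $n,n'$,
$$\mathbb E\,\Lambda_k^{t*}(n)\Lambda_k^{t'*}(n')=\exp\big(u_k^{\min(t,t')}(\min(n,n'))\big).$$
For types $t,t'\ne1$, it follows that
$$\mathbb E\big[f_k^{t*}(n)f_k^{t'*}(n')\mid x_k=0\big]=\mathbf 1\{t=t'\}\,Q_k^t(\min(n,n')).$$
So increments are orthogonal if their types differ or their time intervals are disjoint. The second moment of an increment is the increment of $Q_k^t$.

By (4), the event $x_k=1$ changes the mean of the second or third sum by $\lesssim\rho$, unless both types are 1. For type 1, the second sum has mean exactly $w_p$, and different queries have disjoint supports. Thus the second and third sums have means within $\eta/2$ of $w_p$ and $0$. The last three means are bounded using (4) and $\mathbb E|m_k^*-x_k|=2\operatorname{mmse}(z_k)$.

Each of the six quantities is $\nu$ times a sum of independent terms. For each fixed $q\ge2$, the $q$-th absolute moments of these terms add up to $\lesssim1/\nu$, by (4). Rosenthal's inequality bounds the $q$-th central moment of the quantity by $\lesssim\nu^{q/2}$. For large fixed $q$, a deviation of $\nu^{1/3}$ therefore has probability at most $d^{-10}$. There are $d\ell^{O(1)}$ such quantities. ∎

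**Lemma 3.** *Let $\tilde b_k=b_k\mathbf 1\{|b_k|\le\rho^2H^2\}$. With probability at least $1-d^{-8}$, every query $p$ of type at least 2 satisfies $\big|\nu\sum_{k\notin J}\tilde b_kv_k^{p*}\big|\le\rho$.*

*Proof.* Let $p$ have type $t$ and vertex $j$. Consider the period between the previous round of $j$, or the start, and its current round. The messages of $j$ are constant in this period. So in all but the first round of a neighbor $k$ in the period, $v_j^{p'}=0$.

The directions and coefficients of a round do not depend on the answers of that round. Hence $b_k$ is determined before the first round of $k$ in the period.

Now $v_k^{p*}$ is $\chi_k$ times the sum of the changes of $f_k^{t*}$ over the rounds of $k$ in the period. When $x_k=0$, each change has conditional mean zero. So the sum in the statement is a martingale indexed by rounds. It has $\lesssim\Delta_j$ increments, each of $L^q$ norm $\lesssim\nu\rho^3H^2$. By Burkholder's inequality and (4), its $L^q$ norm is $\lesssim\nu\sqrt{\Delta_j}\,\rho^3H^2\lesssim\rho^2H^2$. Apply Markov's inequality with large fixed $q$, and take a union bound. ∎

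### Step 3: The Errors Do Not Accumulate

**Lemma 4.** *On the events of Lemmas 2 and 3, no direction is reset, and every query $p$ of type $t$ at a vertex $j$ with $\chi_j=1$ satisfies*
$$|c_p|\le\rho H\ \text{ if }x_j=0,\qquad |c_p-1|\le\eta H^{t+1}\ \text{ if }x_j=1.$$

*Proof.* Assume the claim for all earlier queries. An earlier answer at $k$ differs from its ideal value by $w_{p'}|c_{p'}-x_k|$. So for $\chi_k=1$,
$$m_k=(1+o(1))m_k^*,\qquad 1-m_k=(1+o(1))(1-m_k^*).\tag{5}$$
A message of type $t'\ge2$ uses only queries of type at most $t'-1$. Therefore
$$|f_k^{t'}|\lesssim\rho,\qquad |f_k^{t'}-f_k^{t'*}|\lesssim\begin{cases}\rho^2H,&k\notin J,\\ \rho\eta H^{t'},&k\in J.\end{cases}\tag{6}$$
For type 1, Lemma 2 and (5) give $\nu\sum_{k\in C}\chi_k|m_k-x_k|\lesssim\eta$ and $\nu\sum_{k\in C}\chi_km_k\lesssim1$.

Combining these bounds with Lemma 2 and (4), for $p'\le p$ at $j$ we get
$$\Big|\nu\sum_kx_kv_k^p-w_p\Big|\lesssim\eta H^t,\qquad \big|\nu\langle\boldsymbol v^{p'},\boldsymbol v^p\rangle-w_p\mathbf 1\{p'=p\}\big|\lesssim\eta.\tag{7}$$
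To verify the second bound, compare the actual and ideal inner products. If neither type is 1, they differ by $\lesssim\nu\Delta_j\rho^3H+\nu|J\cap\partial j|\rho^2\lesssim\rho H$. If exactly one type is 1, both are $\lesssim\rho$. If both types are 1, they differ by $\lesssim\eta$.

Since $\theta<1$ and $w_p\ge\ell^{-4}$, (7) shows that $\boldsymbol v^p$ is not reset. It also bounds the second term of (3) by $\lesssim\eta$ if $x_j=1$, and by $\lesssim\eta\rho H\lesssim\rho$ if $x_j=0$.

It remains to bound the third term of (3). The vertex $j$ has been open so far, so all its messages are $\lesssim\rho$ in absolute value. Thus $|b_k|\lesssim\rho$ for $k\in J$, and $|b_k|\lesssim\rho^2H$ for $k\notin J$. Since $\nu\sum_{k\in J}|v_k^p|\lesssim1$, the vertices of $J$ contribute $\lesssim\rho$. For the vertices outside $J$ there are three cases.

- If $t=1$, they contribute $\lesssim\rho^2H\lesssim\rho$.
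- If $t\ge2$, Lemma 3 and (6) bound their contribution by $\lesssim\rho+\nu\Delta_j(\rho^2H)^2\lesssim\rho$.
- If $t=0$, this is the first round of $j$, and its only non-zero message so far is $f_j^0=\rho$. Only the single type-0 query of $k$ can contribute to $b_k$, so $|b_k|\le\rho^2H$. The contribution is at most $\theta\nu\|\boldsymbol v^p\|_2^2\,\rho H\le\theta(w_p+\eta)\rho H$.

Divide (3) by $w_p$. If $x_j=0$, then $|c_p|\le(\theta+o(1))\rho H+\rho H^{o(1)}\le\rho H$. If $x_j=1$, then $|c_p-1|\lesssim\eta H^t$, so $|c_p-1|\le\eta H^{t+1}$. The implicit factors do not depend on the position of $p$ in the plan, so the induction closes. ∎

### Step 4: The Plan Reaches the Fixed Point

**Lemma 5.** *At the end of the plan, $W_j\ge h_j(\lambda)$ for every $j$.*

*Proof.* For open $j$, put $z_j^0=0$ and $z_j^t=\sum_{t'\le t}w_j^{t'}$ for $t\ge1$. The total weight at $j$ that was skipped or is still pending is $O(T/\ell)$. Summing the $Q_k^{t'}$ over $t'\le t+1$ therefore gives
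$$z_j^{t+1}\ge\lambda_1\sum_k\big(\rho^2e^{u_k^t}+\rho\,\mathbf 1\{k\text{ closed}\}\big)-o(1),\qquad 0\le t<T.\tag{8}$$
Let $\kappa=\log(1/\theta)$, and let $\pi_t\propto\theta^t$ be a probability distribution on $\{0,\dots,T-1\}$. Define
$$\hat h_j=\kappa+\sum_t\pi_tz_j^t\quad(j\text{ open}),\qquad \hat h_j=\infty\quad(j\text{ closed}).$$
We claim that $\lambda\sum_k\Gamma(\hat h_k)\le\hat h_j$ for every open $j$.

First let $k$ be open with $z_k\le T$. Then $u_k^t=z_k^t$. Lemma 6(i) and Jensen's inequality give $\Gamma(\hat h_k)\le\theta^{-1}\sum_t\pi_t\rho^2e^{u_k^t}$. By (8) and $\lambda=\theta^2\lambda_1$, these vertices and the closed ones together contribute at most
$$\theta\sum_{t<T}\pi_tz_j^{t+1}+o(1)\le\sum_{t<T}\pi_tz_j^t+3\ell\,\theta^T+o(1)=\hat h_j-\kappa+o(1).$$

Now let $k$ be open with $z_k>T$. Since $\pi_0\ge1-\theta$, we have $\hat h_k\le\kappa+\theta z_k$. Lemma 6(i) and (iii) give $\Gamma(\hat h_k)\le\ell^{-3}\Gamma(z_k)$. Since $W_j<\ell^2$, these vertices contribute at most $1/\ell$. This proves the claim.

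By the claim, the iteration of (2) from zero stays below $\hat{\boldsymbol h}$. Also $\Gamma(\hat h_k)\le\theta^{-1}\Gamma(z_k)$ for every $k$, by Lemma 6(i) for open $k$ and Lemma 6(iv) for closed $k$. Hence $h_j\le\lambda\sum_k\Gamma(\hat h_k)\le W_j$. ∎

### Step 5: Final Result

Consider a statistic $\Psi_j$ computed when $W_j\ge1$. The sums $\nu\sum_k\chi_kx_km_k^*$ and $\nu\sum_k\chi_k(m_k^*)^2$ have mean $W_j$ and independent terms in $[0,\nu]$. By Chernoff's bound, both equal $(1+o(1))W_j$ with probability at least $1-d^{-10}$. By (5), the same holds without stars.

The noise entering $\Psi_j$ is independent of the process analyzed above. Indeed, it belongs either to the spare copy or to a row with $\chi_j=0$, which no query touches. So on a copy of strength $\lambda'$,
$$\Psi_j=\alpha x_j+g,\qquad \alpha^2=(1+o(1))\lambda'W_j/\nu,$$
where $\alpha>0$ and $g$ is an independent standard Gaussian.

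In rule 1 we have $\alpha=\Omega(\ell)$, so the test errs with probability $d^{-\omega(1)}$. Hence, with probability at least $1-d^{-7}$, all the events above hold and the actual run coincides with the analyzed one. Lemmas 1 and 4 now give Theorem 4.

In the final test $\lambda'/\nu=1/\theta$, so $\alpha^2\ge W_j$. Outside the exceptional event, the error probability is at most the Bayes error of the scalar observation with parameter $W_j$. By Lemmas 5 and 6(i), this is at most $2\operatorname{mmse}(h_j)$. If $W_j<1$, the error probability is $\rho\le2\operatorname{mmse}(1)\le2\operatorname{mmse}(h_j)$. There are $K$ runs, so Theorem 1(a) follows.

For part (b), let $h_k'=\max(h_k,\varepsilon/2)$ and $D=\lfloor\varepsilon/\sqrt{8\lambda}\rfloor$. By Lemma 6(i),
$$(1-\varepsilon)\lambda\sum_{l\in\partial k}\Gamma(h_l')+2\lambda D^2\le(1-\varepsilon)e^{\varepsilon/2}h_k+\frac{\varepsilon^2}4\le\Big(1-\frac\varepsilon2\Big)h_k+\frac{\varepsilon^2}4\le h_k'.$$
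Theorem 3 gives the lower bound $\operatorname{mmse}(h_i')$. Since $\operatorname{mmse}(\varepsilon/2)\ge\rho-2\rho^2$, this is at least $(1-2\rho)\operatorname{mmse}(h_i)$. ∎

## Appendix B: Proof of Theorem 2

### Step 1: Orienting the Edges

Assume $R_{\rm stat}(\lambda)\to0$. Let $r=\lfloor(1-\varepsilon/10)\,2L/(\lambda\rho)\rfloor$, and let $U_0$ maximize $r|U|-e(U)$. Then $e(U_0)\le r|U_0|$, so $\rho|U_0|\le10R_{\rm stat}/\varepsilon\to0$. With probability tending to one $J$ misses $U_0$, and we delete $U_0$.

By maximality, every set $U$ in the remaining graph meets at least $r|U|$ of its edges. By Hall's theorem, we can assign $r$ incident edges to each vertex, with no edge assigned twice. Let $\partial^+i$ be the other endpoints of the edges assigned to $i$. Since $r\gg1/\rho$, the deletion changed each remaining degree by a factor $1-o(1)$. Steps 1–4 refer to the remaining graph.

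Put
$$\beta=(1+\varepsilon)\lambda,\qquad \gamma_i=\beta\rho\Delta_i,\qquad \gamma_0=\beta\rho r.$$
Then $\gamma_i\ge\gamma_0\ge2(1+3\varepsilon/4)L$ and $\sum_i\operatorname{mmse}(\gamma_i/(1+\varepsilon/2))\to0$. The function $I(h)=(h+2L)^2/(8h)$ has derivative bounded away from zero for $h\ge2(1+\varepsilon/8)L$. So Lemma 6(iv) gives a constant $b>0$ such that
$$\omega_i:=e^{-I(\gamma_i)+b\gamma_i}\quad\text{satisfies}\quad\sum_i\omega_i\to0.\tag{9}$$
Let $\tau_i=\frac12+L/\gamma_i\in(\frac12,1)$. Then $\gamma_i\tau_i^2/2=I(\gamma_i)$ and $\gamma_i(1-\tau_i)^2/2=I(\gamma_i)-L$. In this appendix, set $\kappa=\min(b,\varepsilon/10)$ and $\eta=\kappa/160$.

### Step 2: The Estimator

For a vertex set $S$, define
$$t_i=\frac1{\sqrt\beta\rho\Delta_i}\sum_{j\in S\cap\partial i}M_{ij},\qquad t_i^+=\frac1{\sqrt\beta\rho r}\sum_{j\in S\cap\partial^+i}M_{ij}.$$
Call $S$ *admissible* if the following hold for all $i$.

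1. The ratios $|S\cap\partial i|/(\rho\Delta_i)$ and $|S\cap\partial^+i|/(\rho r)$ are within $\eta^2$ of 1.
2. We have $i\in S$ if and only if $t_i\ge\tau_i$.
3. We have $\sum_{j\in S\cap\partial i}(1-t_j^+)_+\le\eta^2\rho\Delta_i$.

The estimator outputs any admissible set.

The true support is admissible with probability tending to one. Since $\rho r\ge d^a$, Chernoff's bound gives condition 1 with $o(1)$ in place of $\eta^2$. On this event, condition 2 fails at $i$ with probability at most $e^{-I(\gamma_i)+o(\gamma_i)}$, and (9) applies.

For condition 3, fix $\boldsymbol x$. The $t_j^+$ with $j\in J$ are then independent Gaussians of mean $1+o(1)$ and variance $O(1/L)$. Each sum has at least $d^a/2$ terms, so Gaussian concentration and a union bound suffice.

### Step 3: The Probability of One Competitor

Fix $\boldsymbol x$ such that $J$ satisfies condition 1, and a set $S\ne J$ that also satisfies it. Put $A=J\setminus S$, $B=S\setminus J$ and $W=\sum_{i\in B}\gamma_i$. Call $i$ *heavy* if $|B\cap\partial i|\ge\eta\rho\Delta_i$, and *light* otherwise. Let $A_1,B_1$ be the heavy parts of $A,B$, and let $A_0,B_0$ be the light parts. Counting edges between $B$ and $J$ gives
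$$|A_1|\le2W/(\eta\gamma_0),\qquad\text{and clearly}\qquad |B|\le W/\gamma_0.\tag{10}$$

Let $n_i,n_i^+$ be the noise parts of $t_i,t_i^+$. If $S$ is admissible, three things follow.

- For $i\in B$, $n_i=t_i\ge\tau_i$.
- For $i\in A_0$, the mean of $t_i$ is at least $1-2\eta$, so $-n_i\ge1-\tau_i-2\eta$.
- Sum condition 3 over $i\in B$. Each $j\in B_1$ appears at least $\eta\rho r$ times, so $\sum_{j\in B_1}(1-n_j^+)\le\eta W/\gamma_0$.

Define $W'=W+\sum_{A_0}\gamma_i$ and
$$\Xi=\sum_{B_0}\gamma_i\tau_in_i-\sum_{A_0}\gamma_i(1-\tau_i)n_i+\gamma_0\sum_{B_1}n_i^+,\qquad V=\sum_{B_0}\gamma_i\tau_i^2+\sum_{A_0}\gamma_i(1-\tau_i)^2+\gamma_0|B_1|.$$
Then admissibility forces $\Xi\ge V-2\eta W'$.

The variances of the terms of $\Xi$ add up to at most $(1+\eta^2)V$. Each term gives each edge a coefficient of size at most $\sqrt\beta$. An edge shared by two terms has both endpoints in $B$. One of them is light, because no edge is assigned twice. So there are at most $\eta W/\beta$ shared edges, and $\operatorname{Var}\Xi\le(1+\eta^2)V+2\eta W$. By Markov's inequality for $e^\Xi$, the set $S$ is admissible with probability at most $e^{-V/2+4\eta W'}$.

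Admissibility also forces $\sum_B\gamma_in_i\ge W/2$. This sum has variance at most $2(1+\eta^2)W$, which gives a second bound $e^{-W/20}$.

Take the geometric mean of the two bounds with weights $1-\kappa$ and $\kappa$, and multiply by $\mathbb P(A\subseteq J)=\rho^{|A|}$. Note that $\rho e^L\le1$ and $e^{-(1-\kappa)\gamma_0/2}\le\rho$. So the probability that $J$ satisfies condition 1 and a given pair $(A,B)$ yields an admissible competitor is at most
$$e^{-\kappa W/40}\,\rho^{|A_1|+|B_1|}\prod_{i\in A_0\cup B_0}\omega_i.\tag{11}$$

### Step 4: Counting Competitors

If $B=\emptyset$, no vertex is heavy, and the sum of (11) over $A\ne\emptyset$ is at most $\prod_i(1+\omega_i)-1\to0$.

Otherwise fix $n=\lceil W\rceil\ge2L$. Keep each vertex of $B$ independently with probability $q=\ell^2/(\rho r)\le d^{-a/2}$. With probability at least $1-de^{-\eta\ell^2}$, every heavy vertex has a kept neighbor. Two applications of Markov's inequality then show that there is a set $F\subseteq B$ whose neighborhood $\partial F$ contains all heavy vertices, with
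$$|F|\le3qn,\qquad \rho|\partial F|\le3\rho q\sum_{i\in B}\Delta_i\le3\ell^2n/\gamma_0.$$
There are at most $(d+1)^{3qn}=e^{o(n)}$ such sets $F$.

By (10), $|A_1|+|B_1|\le k:=3n/(\eta\gamma_0)$. So for a given $F$, the sum of $\rho^{|A_1|+|B_1|}$ over the possible heavy parts is at most
$$\sum_{m\le k}\frac{(2\rho|\partial F|)^m}{m!}\le\ell^{2k}\exp\big(2\rho|\partial F|/\ell^2\big)=e^{o(n)}.$$
The light parts contribute at most $\prod_i(1+2\omega_i)=1+o(1)$. The total of (11) is thus at most $\sum_{n\ge2L}e^{-\kappa n/40+o(n)}\to0$. This proves part (a).

### Step 5: The Converse

Pass to a subsequence on which one of the two terms of $R_{\rm stat}(\lambda)$ is at least a constant $c>0$. The strength is now $(1-\varepsilon)\lambda$.

*The second term.* There is a set $U$ with $\rho|U|\ge c$ and $\lambda\rho\,e(U)\le2L|U|$. Comparing with pure noise on the edges that meet $U$ bounds the conditional mutual information:
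$$\mathrm I(\boldsymbol x_U;\boldsymbol M\mid\boldsymbol x_{U^c})\le(1-\varepsilon)\lambda\rho^2e(U)/2\le(1-\varepsilon)\rho L|U|.$$
The entropy of $\boldsymbol x_U$ is at least $\rho L|U|$. Let $\mathcal E$ be the event that an estimator fails, and let $P$ be the prior mass function of $\boldsymbol x_U$. Fano's argument and Cauchy–Schwarz give
$$\varepsilon\rho L|U|\le\mathrm H(\boldsymbol x_U\mid\boldsymbol M,\boldsymbol x_{U^c})\le\log2+\mathbb E\Big[\mathbf 1_{\mathcal E}\log\frac1{P(\boldsymbol x_U)}\Big]\le\log2+O_c\big(\sqrt{\mathbb P(\mathcal E)}\,\rho L|U|\big).$$
Since $\rho L|U|\to\infty$, $\mathbb P(\mathcal E)$ is bounded away from zero.

*The first term.* Let $\pi_i=\mathbb P(x_i=1\mid\boldsymbol M,\boldsymbol x_{-i})$ and $\Sigma=\sum_{i\notin J}\pi_i$. The posterior mass of the true vector is at most $1/(1+\Sigma)$. Its expectation is at least the square of the optimal success probability. So exact recovery would force $\Sigma\to0$ in probability.

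Given $\boldsymbol x$, the terms of $\Sigma$ depend on disjoint sets of edges, so they are independent. The mean of $\pi_i$ is at least $\operatorname{mmse}((1-\varepsilon)\lambda|J\cap\partial i|)$. With probability tending to one, two things hold:

- By Chernoff's bound, $(1-\varepsilon)\lambda|J\cap\partial i|\le\max(1,\lambda\rho\Delta_i)$ for all $i$.
- By Markov's inequality, $J$ carries at most half of $\sum_i\operatorname{mmse}(\lambda\rho\Delta_i)$.

Since $\operatorname{mmse}(1)\ge\rho/2$, we then have $\mathbb E[\Sigma\mid\boldsymbol x]\ge c/4$. The conditional variance is at most this mean. By the Paley–Zygmund inequality, $\Sigma\not\to0$ in probability. ∎

## Appendix C: Proof of Theorem 3

### Step 1: A Scalar Identity

For each $k$ there are functions $a_{k,n}$ on $\{0,1\}$ such that, for $x\sim\text{Bernoulli}(\rho)$ and every polynomial $P$,
$$\mathbb E\,xP(x)=\sum_{n\ge0}\frac{\mathbb E\,a_{k,n}(x)P^{(n)}(x)}{n!},\qquad \sum_{n\ge0}\frac{h_k^n}{n!}\,\mathbb E\,a_{k,n}^2=\Gamma(h_k).\tag{12}$$
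If $h_k=\infty$, take $a_{k,0}(x)=x$ and omit all other terms.

Otherwise let $y=x+g/\sqrt{h_k}$ and $m(y)=\mathbb E[x\mid y]$. Set $a_{k,n}(x)=h_k^{-n/2}\,\mathbb E_g[m(y)\mathrm{He}_n(g)]$, where $\mathrm{He}_n$ is the monic Hermite polynomial. Choose the polynomial $\tilde P$ with $P(u)=\mathbb E_g\tilde P(u+g/\sqrt{h_k})$ for all $u$. Then
$$\mathbb E\,xP(x)=\mathbb E\,m(y)\tilde P(y),\qquad \mathbb E_g[\tilde P(y)\mathrm{He}_n(g)]=h_k^{-n/2}P^{(n)}(x).$$
Both parts of (12) now follow from Parseval's identity in $g$.

### Step 2: An Exploration Expansion

For a multi-index $\alpha$ on the edges, let $\Phi_\alpha(\boldsymbol x)=\mathbb E_{\boldsymbol N}\,\partial^\alpha f(\boldsymbol M)$. Then $\Phi_\alpha=0$ for $|\alpha|>D$, and Parseval's identity gives $\mathbb Ef^2=\sum_\alpha\mathbb E\Phi_\alpha^2/\alpha!$.

Suppose $\varphi(\boldsymbol x)$ does not depend on $x_k$. Applying (12) in the variable $x_k$ gives
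$$\mathbb E[\varphi\,x_k\Phi_\alpha]=\sum_{\beta\in\mathbb N^{\partial k}}\frac{\lambda^{|\beta|/2}}{\beta!}\,\mathbb E\Big[\varphi\,a_{k,|\beta|}(x_k)\prod_{l:\beta_l>0}x_l\;\Phi_{\alpha+\beta}\Big].\tag{13}$$
We view $\beta$ as a multiset of arcs leaving $k$.

Start from $\mathbb E[x_i\Phi_0]$ with $i$ in a queue. Repeatedly remove the smallest queued vertex $k$, apply (13), and queue the heads that have not been seen before. A factor $x_l$ at a vertex still in the queue is absorbed, since $x_l^2=x_l$. A factor at a processed vertex is left in place. Thus (13) applies at every step, and we obtain
$$\mathbb E[x_if]=\sum_B\frac{\lambda^{|B|/2}}{B!}\,\mathbb E[u_B\Phi_{\bar B}],\qquad \mathbb Eu_B^2\le\prod_{k\in V(B)}\mathbb E\,a_{k,\mathrm{out}(k)}^2.$$
Here $B$ runs once over each directed multigraph on $\mathcal G$ that has at most $D$ arcs and in which every vertex is reachable from $i$. Its vertex set $V(B)$ includes $i$, and $\mathrm{out}(k)$ is the out-degree of $k$. We write $\bar B$ for its undirected version and $B!$ for the product of the factorials of its arc multiplicities.

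### Step 3: Final Result

Let $c(B)=|B|-|V(B)|+1$, which depends only on $\bar B$. The sum $\sum_{\bar B=\alpha}\alpha!/B!$ counts the orientations of $\alpha$, with parallel edges distinguished, in which every vertex is reachable from $i$. Such an orientation contains a spanning tree directed away from $i$. It is determined by the other $c(B)$ edges and their directions, so there are at most $(2D)^{c(B)}$ of them.

Two applications of Cauchy–Schwarz now give
$$\frac{\mathbb E[x_if]^2}{\mathbb Ef^2}\le\sum_\alpha\alpha!\,\lambda^{|\alpha|}\,\mathbb E\Big(\sum_{\bar B=\alpha}\frac{u_B}{B!}\Big)^2\le\sum_B\frac{(2D)^{c(B)}\lambda^{|B|}}{B!}\prod_{k\in V(B)}\mathbb E\,a_{k,\mathrm{out}(k)}^2.$$

Generate the last sum by the same exploration. At $k$, choose $n$ and an ordered list of $n$ heads, with weight $\mathbb Ea_{k,n}^2/n!$. An arc to an unseen vertex has weight $\lambda$. An arc to a seen vertex has weight $2D\lambda$, and there are at most $D$ such heads.

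We claim that the total weight of all completions of a state is at most $\prod_{l\text{ queued}}\Gamma(h_l)$. This holds for an empty queue. In the inductive step, each newly queued head $l$ carries a factor $\Gamma(h_l)$. Summing over one head at a time, the factor that replaces $\Gamma(h_k)$ is at most
$$\sum_n\frac{\mathbb Ea_{k,n}^2}{n!}\Big(\lambda\sum_{l\in\partial k}\Gamma(h_l)+2\lambda D^2\Big)^n\le\Gamma(h_k),$$
by the hypothesis and (12). This proves the claim.

Therefore $\mathbb E[x_if]^2\le\Gamma(h_i)\,\mathbb Ef^2$, which implies $\mathbb E(f-x_i)^2\ge\rho-\Gamma(h_i)$. ∎

## Appendix D: Auxiliary Lemma

**Lemma 6.** *Assume (1), and let $d$ be large.*

*(i) The function $\Gamma$ is non-decreasing, and $\Gamma(h+\delta)\le e^\delta\Gamma(h)$ for $\delta\ge0$. In particular $\Gamma(h)\le\rho^2e^h$. The Bayes error of the scalar observation lies between $\operatorname{mmse}(h)$ and $2\operatorname{mmse}(h)$.*

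*(ii) For $h\le2L/3$, $\Gamma(h)\ge\rho^2e^h/4$. For bounded $h$, $\Gamma(h)=(1+o(1))\rho^2e^h$.*

*(iii) For fixed $\theta\in(\frac12,1)$ and $T\le h\le2\theta^{-1/2}L$, we have $\Gamma(\theta h)\le\ell^{-4}\Gamma(h)$. In particular $\Gamma((2-\delta)L)=o(\rho)$ for fixed $\delta\in(0,2)$.*

*(iv) Let $I(h)=(h+2L)^2/(8h)$. For $h\ge2L$,*
$$\Omega(h^{-1/2})\,e^{-I(h)}\le\operatorname{mmse}(h)\le e^{-I(h)}.$$
*In particular $\operatorname{mmse}(h)\le\rho^{1+\Omega(1)}$ if $h\ge(2+\delta)L$ for fixed $\delta>0$.*

*Proof.* (i) We use the identity $\operatorname{mmse}'(h)=-\mathbb E\operatorname{Var}(x\mid y)^2$ of Guo et al. (2011). It gives $0\le\Gamma'=\mathbb E\,m^2(1-m)^2\le\Gamma$. The last claim follows from $m(1-m)\le\min(m,1-m)\le2m(1-m)$.

(ii) We have $\Gamma(h)=\rho\,\mathbb E\sigma(\zeta)$ with $\zeta\sim N(h/2-L,h)$, and $\frac12\min(1,e^\zeta)\le\sigma(\zeta)\le\min(1,e^\zeta)$. For $h\le2L/3$,
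$$\mathbb E\,e^\zeta\mathbf 1\{\zeta\le0\}=e^{h-L}\,\mathbb P\big(N(3h/2-L,h)\le0\big)\ge\rho e^h/2.$$
The second claim follows by dominated convergence.

(iii) Let
$$\psi(h)=\min_{0\le\tau\le1}\log\mathbb Ee^{\tau\zeta}=\min_{0\le\tau\le1}\{\tau(1+\tau)h/2-\tau L\}.$$
The minimizer $\tau_*$ is the point of $[0,1]$ nearest to $L/h-\frac12$. Since $\min(1,e^\zeta)\le e^{\tau_*\zeta}$, we have $\Gamma\le\rho e^\psi$.

After tilting by $e^{\tau_*\zeta}$, the mean of $\zeta$ is zero if $0<\tau_*<1$, at most zero if $\tau_*=1$, and at least zero if $\tau_*=0$. In each case, for $h\ge1$, the tilted expectation of $e^{-\tau_*\zeta}\min(1,e^\zeta)$ is $\Omega(h^{-1/2})$. So $\Gamma\ge\Omega(h^{-1/2})\rho e^\psi$.

The derivative $\psi'=\tau_*(1+\tau_*)/2$ is non-negative. It is bounded away from zero on $[0,2\theta^{1/4}L]$, and this interval contains $[\theta h,\theta^{3/4}h]$. Hence $\Gamma(\theta h)/\Gamma(h)\le O(\sqrt\ell)\,e^{-\Omega(T)}\le\ell^{-4}$.

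(iv) Let $\tau=\frac12+L/h\le1$. The Bayes error equals
$$(1-\rho)\,\mathbb P(g\ge\tau\sqrt h)+\rho\,\mathbb P(g\ge(1-\tau)\sqrt h).$$
Here $h\tau^2/2=I(h)$ and $h(1-\tau)^2/2=I(h)-L$. The standard Gaussian tail bounds and (i) give the claim. ∎
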